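\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Relay Sliding for Non-smooth Decentralized Saddle-Point Problems:\\
the Price of a Second Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror-prox sliding solves non-smooth decentralized saddle-point problems with
$O(\eps^{-2})$ subgradient calls per node, and it lets the two players use different
gossip matrices at no apparent cost. We ask how many calls a node really needs within
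$T$ communication rounds, and whether it matters that the two networks coincide. Let
$T$ be at least a constant multiple of the diameter divided by $\eps$. On every single
connected network with $m$ nodes, the answer for deterministic zero-respecting methods
is $\Theta(\eps^{-1}+m^{-1}\eps^{-2}+T^{-1}\eps^{-3})$. For two networks the last term
becomes $T^{-2/3}\eps^{-8/3}$. This is achievable on every pair of connected graphs and,
up to a factor $\log m$, necessary on almost every pair of paths. Thus the per-node cost
of sliding can be reduced polynomially, by an amount that the spectra of the gossip
matrices do not determine.
\end{abstract}

\section{Introduction}

This paper concerns the local work needed to solve a non-smooth saddle-point problem
(SPP) over a network. For convex minimization, $O(1/\eps)$ communication rounds and
$O(1/\eps^2)$ subgradient calls per node are sufficient \cite{LLZ,Scaman}. Kuruzov,
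Rogozin, Yarmoshik and Gasnikov \cite{KRYG} obtained the same rates for SPP from the
sliding method of \cite{LO}. They use $O(\sqrt\chi/\eps)$ rounds, where $\chi$ is the
condition number of the network. Later work treats time-varying networks and
stochastic oracles \cite{KBGF,DG}, again with $O(1/\eps^2)$ calls at every node.

This count is usually called optimal. However, the lower bounds in \cite{Scaman,KBGF}
measure elapsed time. They exhibit $\Omega(1/\eps^2)$ calls that must be made one after
another, which leaves open whether the nodes can take turns making them. Taking turns
costs communication, and here a feature of \cite{KRYG} becomes important. As in the
smooth setting of \cite{Rogozin}, the variables $x$ and $y$ have their own gossip
matrices, whose supports may differ. In the bounds of \cite{KRYG} the pair enters only
through $\chi=\max(\chi_x,\chi_y)$. So we ask: \emph{how many calls per node are needed
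for a given number of rounds, and does it cost anything that the players use different
networks?}

We answer both questions for deterministic methods. The table shows the answer on
paths, where $\chi\asymp m^2$, for $\eps=O(1/m)$. The general statements are
Theorems~\ref{th:upper} and~\ref{th:lower}.
\begin{center}
\begin{tabular}{lcc}
\hline
 & rounds & calls per node\\ \hline
Mirror-prox sliding \cite{KRYG}, any two paths & $O(\sqrt\chi/\eps)$ & $O(\eps^{-2})$\\
Optimum, one path for both players & $\Theta(\sqrt\chi/\eps)$ &
 $\Theta(\chi^{-1/2}\eps^{-2})$\\
Optimum, almost all pairs of paths & $\Theta(\sqrt\chi/\eps)$ &
 $\widetilde\Theta(\chi^{-1/3}\eps^{-2})$\\ \hline
\end{tabular}
\end{center}
The last two rows differ because a node can advance the computation only when it has
current information from \emph{both} players.

Several ingredients are borrowed. Passing an iterate from node to node is the idea of
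incremental and token methods \cite{NB,Walkman,Hendrikx}. Our outer loop is a variant
of progressive hedging \cite{RW}, and the timetable uses random delays as in \cite{LMR}.
The hard problem contains the maximum of coordinates from \cite{NY} and the chain of
\cite{AS}. Its links are assigned to nodes adaptively, following Woodworth and Srebro
\cite{WS}, who proved that deterministic methods need $\Omega(m/\eps)$ calls in total.
To our knowledge, the dependence on the number of rounds and the separation between one
and two networks are new.

\textbf{Problem statement.} We consider
\begin{equation}\label{eq:spp}
 \min_{x\in X}\max_{y\in Y} f(x,y),\qquad f=\frac1m\sum_{i=1}^m f_i,\qquad m\ge3,
\end{equation}
where only node $i$ has access to $f_i$. Two connected graphs $\cG_x,\cG_y$ on the nodes
are given. In one round, vectors of the $x$-space may cross the edges of $\cG_x$, and
vectors of the $y$-space the edges of $\cG_y$. Any number of oracle calls may be made
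between two rounds. An $\eps$-solution is a pair $(\hat x,\hat y)\in X\times Y$ with
\[
 \Gap(\hat x,\hat y):=\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y)\le\eps .
\]

\textbf{Notations.} The norm is Euclidean, $\Pi_X$ is the projection onto $X$, and
$\Pi_L$ is the projection onto the ball of radius $L$ about the origin. We write
$[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The larger of the diameters of $\cG_x$ and
$\cG_y$ is $\Delta$. Constants in $O,\Omega,\Theta$ are absolute, and $\widetilde\Theta$
hides a factor $\log m$.

\textbf{Paper organization.} Section~\ref{sec:method} analyzes the method for an
abstract order of visiting the nodes. Section~\ref{sec:net} builds such orders on
graphs, constructs the hard problem and proves the main result.
Sections~\ref{sec:disc} and~\ref{sec:concl} discuss its scope and summarize it.

\section{The relay sliding method}\label{sec:method}

\begin{assumption}\label{as:f}
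The sets $X,Y$ are closed and convex, with diameter at most $R$. Each $f_i$ is
convex-concave and $L$-Lipschitz in each variable. A call at node $i$ returns a
subgradient $\nabla_xf_i(x,y)$ and a supergradient $\nabla_yf_i(x,y)$, each of norm at
most $L$.
\end{assumption}

A \emph{relay} is a partition of the nodes into $b$ \emph{teams}, of each team into a
sequence of \emph{stages}, and of each stage into ordered lists called \emph{lines}.
Each team owns one vector, its \emph{token}. In one \emph{pass}, the token goes through
the stages in order. At each stage, every line receives a copy, the nodes of the line
modify that copy one after another, and the token is replaced by the average of the
resulting copies. Let $\nu_i$ be the number of lines in the stage containing node $i$.
The \emph{gain} of the relay is
\[
 \Gamma=\frac{m^2}{b\sum_i\nu_i}\le m .
\]
For example, if every team is a single line of $k$ nodes, then $\Gamma=k$.

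We use one relay for $x$ and one for $y$. The pair has \emph{duration} $\tau$ if a pass
of both can be carried out in $\tau$ rounds, on $\cG_x$ and $\cG_y$ respectively, so that
every node holds both of its copies when it works and the tokens end at the nodes where
they started. Algorithm~\ref{alg} lists the updates for $x$. The updates for $y$ are made
at the same time and are identical, with $-\nabla_yf_i$, $Y$ and the $y$-relay in place
of $\nabla_xf_i$, $X$ and the $x$-relay.

\begin{algorithm}[ht]
\caption{Relay sliding for problem \eqref{eq:spp}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in X$, number of epochs $E$, number of local steps $H$, step size $\eta$.
\STATE Set $\rho=L/R$, $z^1=x^0$ and $c_i^1=0$. Set all tokens equal to $x^0$.
\FOR{$e=1,\dots,E$}
\STATE Make one pass. Node $i$ receives a copy $x_i^{e,1}$, computes for $h=1,\dots,H$
\begin{gather*}
 g_i^{e,h}=\nabla_xf_i(x_i^{e,h},y_i^{e,h}),\qquad
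 v_i^{e,h}=g_i^{e,h}+c_i^e+\rho(x_i^{e,h}-z^e),\\
 x_i^{e,h+1}=\Pi_X\bigl(x_i^{e,h}-\eta\nu_i v_i^{e,h}\bigr),
\end{gather*}
and passes on $x_i^{e,H+1}$.
\STATE Set $\bar x_i^e=\frac1H\sum_{h=1}^Hx_i^{e,h}$ and
 $c_i^{e+1}=\Pi_L\bigl(c_i^e+\rho(\bar x_i^e-z^e)\bigr)$.
\STATE Compute and broadcast
 $z^{e+1}=\Pi_X\bigl(\frac1m\sum_i(\bar x_i^e+c_i^{e+1}/\rho)\bigr)$.
\ENDFOR
\RETURN $\hat x=\frac1E\sum_{e=1}^Ez^e$.
\end{algorithmic}
\end{algorithm}

Step 5 takes at most $2\Delta$ rounds on a shortest-path tree. So the method uses at
most $E(\tau+2\Delta)$ rounds, and every node makes exactly $N=EH$ calls.

\medskip\noindent\textbf{Deterministic case.}
The first lemma shows that the initial distance is paid for once per team, rather than
once per node.

\begin{lemma}\label{lem:token}
For every $x\in X$,
\[
 \sum_{i,e,h}\ip{v_i^{e,h}}{x_i^{e,h}-x}
 \le\frac{bR^2}{2\eta}+\frac\eta2\sum_{i,e,h}\nu_i\|v_i^{e,h}\|^2 .
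\]
\end{lemma}
\begin{proof}
Since $\Pi_X$ is nonexpansive, one step changes the squared distance from a copy to $x$
by at most $-2\eta\nu_i\ip{v_i^{e,h}}{x_i^{e,h}-x}+\eta^2\nu_i^2\|v_i^{e,h}\|^2$. Sum
along each line of a stage and average over its lines. By convexity of the squared norm,
the values $p$ and $p'$ of the token before and after the stage satisfy
\[
 \|p'-x\|^2\le\|p-x\|^2+\sum_{i\text{ in the stage}}\ \sum_h
 \Bigl(-2\eta\ip{v_i^{e,h}}{x_i^{e,h}-x}+\eta^2\nu_i\|v_i^{e,h}\|^2\Bigr).
\]
It remains to sum over stages, epochs and teams.
\end{proof}

The second lemma shows that consensus costs only $LR/E$, whatever the tokens do. Put
$\tilde x_i=\frac1E\sum_e\bar x_i^e$.

\begin{lemma}\label{lem:cons}
For every $x\in X$,
\[
 \frac1{mN}\sum_{i,e,h}\ip{g_i^{e,h}-v_i^{e,h}}{x_i^{e,h}-x}
 +\frac Lm\sum_i\|\tilde x_i-\hat x\|\le\frac{LR}E .
\]
\end{lemma}
\begin{proof}
Choose $c_i$ with $\|c_i\|\le L$ and $\ip{c_i}{\tilde x_i-\hat x}=L\|\tilde x_i-\hat x\|$.
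Put $d_i^e=\bar x_i^e-z^e$, and let $\bar c^e,\bar d^e$ be the averages of $c_i^e,d_i^e$
over $i$. Write $x_i^{e,h}-x=(x_i^{e,h}-z^e)+(z^e-x)$ and apply Jensen's inequality in
$h$. The left-hand side is then at most $\frac1E\sum_eD_e$, where
\[
 D_e=\frac1m\sum_i\Bigl(\ip{c_i-c_i^e}{d_i^e}-\rho\|d_i^e\|^2\Bigr)
 +\ip{\bar c^e+\rho\bar d^e}{x-z^e}.
\]
Set $q^1=x^0$ and $q^{e+1}=z^e+\bar d^e$, so that $z^e=\Pi_X(q^e+\bar c^e/\rho)$. The two
projections and the definition of $q^{e+1}$ give
\begin{align*}
 \ip{c_i-c_i^e}{d_i^e}&\le\tfrac1{2\rho}\bigl(\|c_i^e-c_i\|^2-\|c_i^{e+1}-c_i\|^2\bigr)
   +\tfrac\rho2\|d_i^e\|^2,\\
 \ip{\bar c^e}{x-z^e}&\le\tfrac\rho2\bigl(\|q^e-x\|^2-\|z^e-x\|^2\bigr),\\
 \rho\ip{\bar d^e}{x-z^e}&=\tfrac\rho2\bigl(\|z^e-x\|^2-\|q^{e+1}-x\|^2\bigr)
   +\tfrac\rho2\|\bar d^e\|^2 .
\end{align*}
Since $\|\bar d^e\|^2\le\frac1m\sum_i\|d_i^e\|^2$, the terms containing $d$ have a
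nonpositive sum. The others telescope, so
$\sum_eD_e\le L^2/(2\rho)+\rho R^2/2=LR$.
\end{proof}

\begin{theorem}\label{th:det}
Let both relays have gain at least $\Gamma$. For each relay take
$\eta=\frac RG\sqrt{b/(N\sum_i\nu_i)}$ with $G=3L$. Then
\[
 \Gap(\hat x,\hat y)\le\frac{2LR}E+\frac{6LR}{\sqrt{N\Gamma}} .
\]
\end{theorem}
\begin{proof}
We have $\|v_i^{e,h}\|\le G$, so Lemmas~\ref{lem:token} and~\ref{lem:cons} yield
\begin{equation}\label{eq:half}
 \frac1{mN}\sum_{i,e,h}\ip{g_i^{e,h}}{x_i^{e,h}-x}
 +\frac Lm\sum_i\|\tilde x_i-\hat x\|\le\frac{LR}E+\frac{GR}{\sqrt{N\Gamma}},
\end{equation}
and likewise for $y$. At every query point $(x',y')$ of node $i$,
\[
 f_i(x',y)-f_i(x,y')\le\ip{\nabla_xf_i(x',y')}{x'-x}+\ip{-\nabla_yf_i(x',y')}{y'-y}.
\]
The mean of the left-hand side over the $N$ queries is at least
$f_i(\tilde x_i,y)-f_i(x,\tilde y_i)$, and hence at least
$f_i(\hat x,y)-f_i(x,\hat y)-L\|\tilde x_i-\hat x\|-L\|\tilde y_i-\hat y\|$. Average over
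$i$ and use \eqref{eq:half} for both variables.
\end{proof}

\noindent\textbf{Stochastic case.}
Suppose that each partial subgradient is returned with an error whose conditional mean
is zero and whose conditional second moment is at most $\sigma^2$.

\begin{theorem}\label{th:stoch}
With $G^2=9L^2+\sigma^2$ in the step sizes of Theorem~\ref{th:det}, we have
$\mathbb E\Gap(\hat x,\hat y)\le 2LR/E+4GR/\sqrt{N\Gamma}$.
\end{theorem}
\begin{proof}
Both lemmas hold for every realization, and $\mathbb E\|v_i^{e,h}\|^2\le G^2$. Passing
from the noisy subgradients to the true ones adds the term
$\frac1{mN}\sum\ip{\zeta_i^{e,h}}{x-x_i^{e,h}}$, where $\zeta_i^{e,h}$ are the errors.
At $x=x^0$ it has mean zero. Its supremum over $x$ therefore has mean at most
$\frac R{mN}\mathbb E\|\sum\zeta_i^{e,h}\|\le\sigma R/\sqrt{mN}\le GR/\sqrt{N\Gamma}$.
The same holds for $y$.
\end{proof}

So the leading term in the work of a node is divided by the gain. It remains to find how
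much gain a given duration can buy.

\section{Relay sliding for decentralized optimization}\label{sec:net}

\subsection{Relays on one and on two networks}

A depth-first traversal of a spanning tree of $\cG_x$ is a walk with positions
$0,\dots,2m-2$ that uses every tree edge twice. We regard this walk as a path and place
each node at the position of its first visit. We do the same for $\cG_y$. The relays
below send at most one vector per round across each edge of these paths, and hence at
most two across each edge of $\cG_x$ or $\cG_y$. Empty teams and stages are discarded.

\begin{lemma}\label{lem:one}
If $\cG_x=\cG_y$, then for every $k\in[m]$ there is a pair of relays with gains at least
$k/3$ and duration $2k$.
\end{lemma}
\begin{proof}
Cut the path into $\lceil(2m-1)/k\rceil\le3m/k$ intervals of at most $k$ positions. The
nodes of an interval form a team with a single line. Its two tokens traverse the interval
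together and return.
\end{proof}

On different graphs two tokens cannot travel together. Instead, we let them change
partners.

\begin{lemma}\label{lem:two}
For all connected $\cG_x,\cG_y$ and every integer $1\le r\le\sqrt m$, there is a pair of
relays with gains at least $r^2/9$ and duration $8r^3$.
\end{lemma}
\begin{proof}
Cut each path into intervals of $r^2$ positions, the last possibly shorter. They define
at most $3m/r^2$ teams for each variable. Cut each interval into \emph{cells} of $r$
positions, numbered from $0$ to at most $r-1$. We assign to every node a phase and a slot.

\emph{Phases.} Give each $x$-team an independent uniform shift
$\phi\in\{0,\dots,r-1\}$. The nodes of its cell $a$ get phase $a+\phi\bmod r$. A
$y$-stage consists of the nodes of one $y$-team that have the same phase. List them in
their order on the $y$-path, and cut the list into as few consecutive lines of at most
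$r$ nodes as possible.

The $y$-stage of node $i$ contains at most $r$ nodes from the $x$-team of $i$. Every other
node of the $y$-team of $i$ belongs to it with probability $1/r$. Its expected size is
thus at most $2r$, and $\mathbb E\nu_i^y\le3$. Fix shifts for which $\sum_i\nu_i^y\le3m$.

\emph{Slots.} Give each $y$-line an independent uniform delay
$\theta\in\{0,\dots,r-1\}$. If the $h$-th node of the line lies in $y$-cell number $a$,
it gets slot $\theta+h+a\in[3r]$. An $x$-stage consists of the nodes of one $x$-cell that
have the same slot, and each of them forms its own line.

Distinct nodes of one $y$-line have distinct slots. Nodes of different $y$-lines share a
slot with probability at most $1/r$. Hence $\mathbb E\nu_i^x\le2$. Fix delays for which
$\sum_i\nu_i^x\le2m$. Both gains are now at least $r^2/9$.

\emph{Timetable.} A phase starts with $r^2$ rounds in which each $x$-token moves from the
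left end of its interval to the left end of its current cell, and each $y$-token is
delivered to the first nodes of its current lines. Then come $3r$ slots of $2r$ rounds
each. In the first half of a slot, the $x$-token is broadcast through its cell. The nodes
of this slot then work, and in the second half their $x$-copies are averaged at the left
end of the cell.

If the slots of two consecutive nodes of a $y$-line differ by $D$, their cell numbers
differ by $D-1$. Their distance is therefore less than $Dr$, and the $y$-copy arrives in
time. The phase ends with $r^2$ rounds in which the $y$-copies are averaged and all tokens
return to the left ends of their intervals. The $r$ phases take $8r^3$ rounds.
\end{proof}

The shifts and delays are fixed once and depend only on the graphs, so the method remains
deterministic. We next show that the exponent $2/3$ relating gain to duration cannot be
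improved, by relays or by any other method of the following class.

\subsection{A hard saddle-point problem}\label{sec:hard}

Let $X,Y$ be balls centered at the origin. We use the zero-respecting model \cite{CDHS},
separately for the two variables.

\begin{assumption}\label{as:alg}
Each node stores $x$-vectors and $y$-vectors, initially zero. It may form any vector
supported in the union of the supports of its stored vectors of the same type. It may
call its oracle at a stored pair and store the reply. In a round, it may send all its
$x$-vectors to its neighbors in $\cG_x$ and all its $y$-vectors to its neighbors in
$\cG_y$. The output consists of stored vectors. Every decision, including which node
calls next, is a deterministic function of all previous oracle replies in the network.
The method stops after at most $T$ rounds and at most $mN$ calls in total.
\end{assumption}

Linear combinations and projections onto the balls are allowed. Thus, when started at
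the origin, Algorithm~\ref{alg} and the deterministic Euclidean method of \cite{KRYG}
belong to this class.

Fix an integer $E\ge2$ and put $n=E^2$. For $x\in\R^{E+n}$ and $y\in\R^n$ write
\[
 \xi_0=1,\qquad \xi_e=\sqrt E\,x_e\ \ (e\in[E]),\qquad
 u_j=Ex_{E+j},\quad w_j=Ey_j\ \ (j\in[n]).
\]
Let $\mathcal C=\{x:1\ge\xi_1\ge\dots\ge\xi_E\ge0,\ u\ge0\}$. A \emph{layout} consists of
integers $0=j_0<j_1<\dots<j_E\le n$, sets $A_i\subseteq[E]$, and integers $\kappa_{i,e}$
with $j_{e-1}\le\kappa_{i,e}<j_e$. Put
\[
 S_{i,e}(x)=\sum_{e'\in A_i,\ e'\le e}(\xi_{e'-1}-\xi_{e'})_+ .
\]
Node $i$ has the following convex \emph{pieces}, where $e$ ranges over $[E]$:
\begin{align*}
 &a_0(x)=\sqrt2\,E\dist(x,\mathcal C) &&\text{of rank }0,\\
 &S_{i,e-1}(x)+\xi_{e-1}-u_j &&\text{of rank }j,\text{ for }j_{e-1}<j\le\kappa_{i,e},\\
 &S_{i,e}(x) &&\text{of rank }j_e .
\end{align*}
Let $a_{i,k}$ be the maximum of its pieces of rank at most $k$. Next define
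\[
 t(y)=\Bigl(-\min_{l}w_l\Bigr)_+,\qquad
 p_k(y)=\min\Bigl\{1,\ t(y)+\min_{l\le k}w_l\Bigr\}\quad(k\in[n]),
\]
and $p_0=1$, $p_{n+1}=0$. Then $1=p_0\ge p_1\ge\dots\ge p_{n+1}=0$. The function of
node $i$ is
\begin{equation}\label{eq:F}
 F_i(x,y)=\sum_{k=0}^n(p_k-p_{k+1})\,a_{i,k}-t
 =a_0+\sum_{k=1}^n(a_{i,k}-a_{i,k-1})\,p_k-t .
\end{equation}
By the first formula, $x$ sees no pieces beyond the index reached by $y$. By the second,
$y$ gains nothing from going beyond the index at which the sequence $a_{i,k}(x)$ stops
growing. So neither player can run ahead of the other.

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item If $\delta_1,\dots,\delta_j\ge0$ and $\sum_k\delta_k\le1$, then
$\Psi_\delta=\sum_{k\le j}\delta_kp_k-t$ has at every $y$ a supergradient of norm at most
$2E$ that is supported in $[j]\cup\supp y$.
\item We have $a_{i,n}\le a_0+1$. The function $F_i$ is convex-concave and
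$2E$-Lipschitz in each variable.
\end{enumerate}
\end{lemma}
\begin{proof}
The function
$\Phi(w,t')=\sum_{k\le j}\delta_k\min\{1,t'+\min_{l\le k}w_l\}-t'$ is concave. At
$(w,t)$ it has a supergradient $(g,-\theta)$ with $\supp g\subseteq[j]$, $\|g\|\le1$ and
$0\le\theta\le1$. As a function of $w$, $t$ is convex. It has a subgradient $v$ that is
either zero or minus the $l$-th basis vector, for some $l$ with $w_l<0$. Since
$\theta\ge0$, the vector $g-\theta v$ is a supergradient of $w\mapsto\Phi(w,t(w))$.
Multiplying by $E$ proves the first statement.

Every piece of positive rank is a maximum of affine functions whose coefficients at
$\xi_1,\dots,\xi_E$ lie in $[-1,1]$ and which involve at most one $u_j$. So it is
$\sqrt2E$-Lipschitz in $x$. It is at most $1$ on $\mathcal C$, where
$S_{i,e}\le1-\xi_e$, and hence at most $1+a_0$ everywhere. The first formula in
\eqref{eq:F} now gives the claims in $x$. The second formula and the first statement
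give the claims in $y$.
\end{proof}

\noindent\textbf{The adversary.}
Put $\ell=\lfloor3N/E\rfloor$. The adversary divides the run into epochs and builds the
layout as it goes. It keeps two counters $\alpha_i,\beta_i$ for each node.
\begin{itemize}
\item At the start of epoch $e$, all counters are set to $j_{e-1}$.
\item In a round, $\alpha_i$ becomes the maximum of $\alpha$ over $i$ and its neighbors in
$\cG_x$. The counter $\beta_i$ is updated in the same way in $\cG_y$.
\item The first $\ell$ calls of a node in an epoch are \emph{live}. A live call has
\emph{level} $j=\min(\alpha_i,\beta_i)+1$. After it, $\alpha_i$ and $\beta_i$ are replaced
by $\max(\alpha_i,j)$ and $\max(\beta_i,j)$.
\item A node becomes \emph{exhausted} when it makes call number $\ell+1$ of the epoch. The
epoch ends after the call that brings the number of exhausted nodes to $\lfloor m/2\rfloor$.
\item At the end of epoch $e$, let $j_e$ be one more than the largest counter. Let
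$\kappa_{i,e}$ be the level of the last live call of node $i$ in the epoch, or $j_{e-1}$
if there was none. Put $e\in A_i$ if and only if $i$ is not exhausted.
\end{itemize}
A completed epoch contains at least $(\ell+1)m/3>mN/E$ calls, so fewer than $E$ epochs are
completed. When the method stops, the adversary closes the current epoch by the last rule
and adds empty epochs up to number $E$.

Let $J$ be the number of distinct levels of live calls. The levels occurring in epoch $e$
are consecutive integers starting at $j_{e-1}+1$, so $j_E=J+E$. Thus all indices stay in
$[n]$ provided $J\le E^2/2$. The bounds on $J$ in Section~\ref{sec:count} use only the
rules above and apply to every initial part of a run, so they can be used to guarantee
this condition.

\begin{lemma}\label{lem:adv}
Let $X,Y$ have radius $3/2$, and suppose that $J\le E^2/2$ throughout the run. The
adversary can answer all calls consistently with the functions $F_i$ of the final layout,
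in such a way that the output has gap at least $1/2$ for $\frac1m\sum_iF_i$.
\end{lemma}
\begin{proof}
We maintain the following invariant: in epoch $e$, all vectors stored at node $i$ satisfy
\begin{equation}\label{eq:inv}
 \xi_{e'}=0\ \ (e'\ge e),\qquad u_l=0\ \ (l>\alpha_i),\qquad w_l=0\ \ (l>\beta_i).
\end{equation}
Only an oracle call could violate it. Consider a call of node $i$ at $(x,y)$. Let $j$ be
its level if it is live, and let $j=\kappa_{i,e}$ otherwise. In both cases $j$ is already
known, and the final layout will satisfy $j_{e-1}\le j\le\kappa_{i,e}<j_e$. Hence the
functions $a_{i,0},\dots,a_{i,j}$ are already determined. We claim that one of the
following holds, however the run continues:
\[
 \text{(A)}\quad p_j(y)=0;\qquad\qquad
 \text{(B)}\quad a_{i,k}(x)=a_{i,j}(x)\ \text{ for all }k\ge j .
\]
Note that $S_{i,e-1}\le a_{i,j}$. There are three cases.
\begin{enumerate}
\item The call is live and $\beta_i=j-1$. Then $w_l=0$ for $l\ge j$, so
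$\min_{l\le j}w_l=-t(y)$. This is (A).
\item The call is live and $\alpha_i=j-1$. By \eqref{eq:inv}, every piece of rank above
$j$ takes at $x$ the value $S_{i,e-1}$ or $S_{i,e-1}+\xi_{e-1}$. The latter is the value
of the piece of rank $j$. This gives (B).
\item The call is not live. Then $e\notin A_i$, and every piece of rank above $j$ has rank
at least $j_e>\alpha_i$. By \eqref{eq:inv}, its value at $x$ is $S_{i,e-1}$. This again
gives (B).
\end{enumerate}

For the reply in $x$, use the convex function
\[
 \sum_{k<j}\bigl(p_k(y)-p_{k+1}(y)\bigr)a_{i,k}(\cdot)+p_j(y)\,a_{i,j}(\cdot)-t(y).
\]
It lies below $F_i(\cdot,y)$, and under (A) or (B) it equals $F_i(\cdot,y)$ at $x$. Return
its subgradient formed from one active piece of each $a_{i,k}$. The pieces of ranks
$1,\dots,j$ involve only $\xi_1,\dots,\xi_{e-1}$ and $u_1,\dots,u_j$. The piece $a_0$ has
a subgradient proportional to $x-\Pi_{\mathcal C}x$. This vector satisfies \eqref{eq:inv},
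because setting the coordinates listed there to zero maps $\mathcal C$ into itself and
does not increase the distance to $x$.

For the reply in $y$, put $\delta_k=a_{i,k}(x)-a_{i,k-1}(x)$ for $k\in[j]$. Under (B) we
have $F_i(x,\cdot)=a_0(x)+\Psi_\delta$. Under (A), replace $\delta_j$ by
$1+a_0(x)-a_{i,j-1}(x)$. Since $a_{i,n}\le a_0+1$ and $0\le p_k\le p_j$ for $k\ge j$, we
then have $F_i(x,\cdot)\le a_0(x)+\Psi_\delta$, with equality at $y$. In either case,
return the supergradient of $\Psi_\delta$ given by Lemma~\ref{lem:F}.

Both replies have norm at most $2E$. After the call $\alpha_i,\beta_i\ge j$, so
\eqref{eq:inv} is preserved. If a node repeats a query, we repeat the earlier reply
instead, so that the oracle is a fixed map.

Finally, the output $\hat x$ has $\xi_E=0$. Let $x^*,y^*$ be the points at which all
$\xi_e,u_j,w_j$ equal $1$. Their norms are $\sqrt2$ and $1$. All pieces vanish at $x^*$,
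so $F_i(x^*,\hat y)\le0$. Each $e$ belongs to at least half of the sets $A_i$, and
therefore
\[
 \frac1m\sum_iF_i(\hat x,y^*)=\frac1m\sum_ia_{i,n}(\hat x)
 \ge\frac1m\sum_iS_{i,E}(\hat x)
 \ge\frac12\sum_{e=1}^E(\xi_{e-1}-\xi_e)_+\ge\frac12 .\qedhere
\]
\end{proof}

\subsection{Counting the levels}\label{sec:count}

\begin{lemma}\label{lem:count1}
On every pair of graphs, $J\le\min\{mN,\ \ell(T+E)\}$.
\end{lemma}
\begin{proof}
Every level requires a call. The rounds and the ends of completed epochs cut the run into
at most $T+E$ parts. Within a part there is no communication and each node makes at most
$\ell$ live calls, so at most $\ell$ new levels appear.
\end{proof}

For two paths we can say more. Let $\Lambda=\ln m$. For a set $V$ of nodes, let $B_r(V)$
be the set of nodes that are within distance $r$ of $V$ in $\cG_x$ and also within
distance $r$ of $V$ in $\cG_y$. The two nearby elements of $V$ need not be the same. Call
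the pair of graphs \emph{scrambled} if, for all integers $r\ge1$,
\begin{equation}\label{eq:scr}
 |V|\le m\Lambda/r^2\quad\Longrightarrow\quad|B_r(V)|\le70\Lambda|V| .
\end{equation}

\begin{lemma}\label{lem:scr}
Let $\cG_x$ be a path, and let $\cG_y$ be a path through the nodes in uniformly random
order. The pair is scrambled with probability at least $1-m^{-66}$.
\end{lemma}
\begin{proof}
Fix integers $r,b\ge1$ with $b\le m\Lambda/r^2$. In particular $r\le m$. Let $U,U'$ be
sets of positions on the two paths, each a union of $b$ intervals of radius $r$. There are
at most $m^{2b}$ such pairs, and $|U|,|U'|\le3rb$. Put $h=\lceil70\Lambda b\rceil$. The
probability that at least $h$ nodes lie in both $U$ and $U'$ is at most
\[
 \binom{|U|}h\Bigl(\frac{|U'|}m\Bigr)^h
 \le\Bigl(\frac{9\mathrm e\,r^2b^2}{mh}\Bigr)^h
 \le\Bigl(\frac{9\mathrm e}{70}\Bigr)^h\le\mathrm e^{-h}\le m^{-70b}.
\]
So \eqref{eq:scr} fails with probability at most $\sum_{b\ge1}m^{1-68b}\le m^{-66}$.
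\end{proof}

\begin{lemma}\label{lem:count2}
If the pair is scrambled and $T\ge mE$, then $J\le430\,\Lambda N(T/E)^{2/3}$.
\end{lemma}
\begin{proof}
We may assume $\ell\ge1$. Fix an integer $r\ge1$. Cut the run at every $r$-th round and at
the end of every completed epoch. This gives at most $T/r+E$ segments. Call a level
\emph{new} in a segment if it exceeds all counters at the start of that segment. Every
level that occurs is new in exactly one segment. Let $V_j$ be the set of nodes that make
a call of level $j$ during that segment.

Consider one segment and a new level $j$. A counter $\alpha_i$ can rise from below $j$ to
at least $j$ in only two ways: by a call of node $i$ whose level is exactly $j$, or from a
neighbor in $\cG_x$ during a round. So, within the segment, $\alpha_i\ge j$ implies that
$i$ is within distance $r$ of $V_j$ in $\cG_x$. The same holds for $\beta_i$ and $\cG_y$.
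Hence all calls of level at least $j$ in the segment are made in $B_r(V_j)$. Their number
$W_j$ satisfies
\[
 W_j\le\ell\,|B_r(V_j)|\le\ell m,\qquad W_{j+1}\le W_j-|V_j| .
\]

Call $j$ \emph{narrow} if $|V_j|\le m\Lambda/r^2$, and \emph{wide} otherwise. There are at
most $mN$ calls, so the whole run has at most $Nr^2/\Lambda$ wide levels. At a narrow
level, \eqref{eq:scr} gives
\[
 W_{j+1}\le\Bigl(1-\frac1{70\ell\Lambda}\Bigr)W_j .
\]
A segment therefore has at most $1+70\ell\Lambda^2$ narrow levels with $W_j\ge\ell$. It
has at most $\ell-1$ new levels with $W_j<\ell$, because $W_j$ is positive and strictly
decreasing. So it has at most $71\ell\Lambda^2$ narrow levels. Using $\ell\le3N/E$, we get
\[
 J\le\frac{Nr^2}\Lambda+213\,N\Lambda^2\Bigl(\frac T{Er}+1\Bigr).
\]
Take $r=\lceil\Lambda(T/E)^{1/3}\rceil\le2\Lambda(T/E)^{1/3}$ and use
$\Lambda\le m^{2/3}\le(T/E)^{2/3}$.
\end{proof}

\subsection{Main Result}

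We put $M=LR/\eps$ and write the number of available rounds as $T=sM$.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:f} hold, and let $M\ge1$ and $s\ge80\Delta$. Algorithm~\ref{alg}
finds an $\eps$-solution in at most $T$ rounds, with every node making
\[
 N=O\Bigl(M+\frac{M^2}m+\frac{M^2}s\Bigr)\ \text{ calls if }\cG_x=\cG_y,\qquad
 N=O\Bigl(M+\frac{M^2}m+\frac{M^2}{s^{2/3}}\Bigr)\ \text{ calls in general.}
\]
\end{theorem}
\begin{proof}
Take $E=\lceil4M\rceil\le5M$. If $\tau\le s/10$, then $E(\tau+2\Delta)\le T$. So we can use
Lemma~\ref{lem:one} with $k=\min\{m,\lfloor s/20\rfloor\}$, or Lemma~\ref{lem:two} with
$r=\lfloor\min\{\sqrt m,(s/80)^{1/3}\}\rfloor$. This gives $\Gamma=\Omega(\min\{m,s\})$ or
$\Gamma=\Omega(\min\{m,s^{2/3}\})$, respectively. With
$H=\lceil144M^2/(\Gamma E)\rceil$, Theorem~\ref{th:det} gives $\Gap\le\eps$, and
$N\le5M+144M^2/\Gamma$.
\end{proof}

By Theorem~\ref{th:stoch}, the same bounds give expected gap at most $\eps$ for a
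stochastic oracle, with $(L^2+\sigma^2)R^2/\eps^2$ in place of $M^2$. The next theorem
bounds even the \emph{average} number of calls per node from below.

\begin{theorem}\label{th:lower}
Let $M\ge26$ and $s\ge1$. Suppose that a method satisfying Assumption~\ref{as:alg} finds an
$\eps$-solution of every problem that satisfies Assumption~\ref{as:f} on balls of diameter
$R$ and dimension at most $M^2$.
\begin{enumerate}
\item On every pair of graphs, $N=\Omega\bigl(M+M^2/m+M^2/s\bigr)$.
\item On a scrambled pair, if $s\ge m$, then
$N=\Omega\bigl(M+M^2/m+M^2/(s^{2/3}\ln m)\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $E=\lfloor M/13\rfloor$, so that $E\ge\max\{2,M/26\}$. Run the adversary with
\[
 f_i(x,y)=\frac{LR}{6E}\,F_i\Bigl(\frac{3x}R,\frac{3y}R\Bigr).
\]
By Lemma~\ref{lem:F}, these functions satisfy Assumption~\ref{as:f}. If any applicable
bound on $J$ from Section~\ref{sec:count} were at most $E^2/2$, Lemma~\ref{lem:adv} would
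give $\Gap\ge LR/(12E)>\eps$. So each of these bounds exceeds $E^2/2$.

By Lemma~\ref{lem:count1} and $T\ge E$, we have $mN>E^2/2$ and $2\ell T>E^2/2$. The second
inequality forces $\ell\ge1$, so $N\ge E/3$. Since $\ell\le3N/E$, it also gives
$N>E^3/(12T)$. This proves the first statement. For the second,
Lemma~\ref{lem:count2} gives $N>E^2/\bigl(860\Lambda(T/E)^{2/3}\bigr)$, and $T/E\le26s$.
\end{proof}

Thus, for $s\ge80\Delta$, the complexity on a single network is determined up to a
constant factor, whatever the graph. The Laplacian of a path has $\chi\asymp m^2$, so the
two theorems and Lemma~\ref{lem:scr} also give the table in the introduction.

\begin{corollary}
Let $\cG_x,\cG_y$ be paths, $M\ge\max\{m,26\}$ and $T=\lceil80mM\rceil\asymp\sqrt\chi\,M$.
If the paths coincide, the optimal number of calls per node under
Assumption~\ref{as:alg} is $\Theta(M^2/\chi^{1/2})$. For all but an $m^{-66}$ fraction of
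the pairs of paths, it lies between $\Omega\bigl(M^2/(\chi^{1/3}\ln\chi)\bigr)$ and
$O(M^2/\chi^{1/3})$.
\end{corollary}

\section{Discussion}\label{sec:disc}

The price of the second network comes from the interaction of the players. If
$f_i(x,y)=\varphi_i(x)-\psi_i(y)$, the two relays can run independently, and the
one-network bound holds on any pair of graphs. All Laplacians in the corollary have the
same spectrum, so no function of $\chi_x$ and $\chi_y$ describes this price.

Relay sliding saves local work. It does not shorten the sequence of $\Omega(M^2)$ dependent
calls, in agreement with the time bounds of \cite{Scaman}, and a node is idle for most of
a pass. The method also needs the graphs to be known in advance, and we analyzed it only
for the Euclidean prox-function. Its number of rounds involves $\Delta$ in place of
$\sqrt\chi$. For Laplacians these have the same order on paths, cycles and square grids,
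and in general $\Delta=O(\sqrt\chi\log m)$ \cite{CFM}.

The lower bounds are limited to Assumption~\ref{as:alg}. Some restriction on messages is
needed for the question to make sense, since otherwise a $y$-vector could be encoded as an
$x$-vector. Determinism is used in an essential way, and we claim nothing about methods
that activate nodes at random. We leave open the factor $\ln m$ and the exact complexity
for pairs of graphs that are neither equal nor scrambled.

\section{Conclusion}\label{sec:concl}

A node does not have to make $\Omega(\eps^{-2})$ subgradient calls to solve a non-smooth
decentralized SPP. On one network, the optimal deterministic trade-off between calls per
node and rounds is $NT\asymp\eps^{-3}$. It holds from $T\asymp\Delta/\eps$ until $N$
reaches the floor $\eps^{-1}+m^{-1}\eps^{-2}$. When each player has its own network, the
worst-case trade-off becomes $N^3T^2\asymp\eps^{-8}$, up to logarithmic factors. Relay
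sliding attains both. In particular, for small $\eps$, a full $m$-fold saving in local work
takes $\Theta(m/\eps)$ rounds on every single network and $m^{3/2}/\eps$ rounds, up to
logarithmic factors, on almost every pair of paths.

\end{document}
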